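\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\PM}{\mathcal P_M}
\newcommand{\PMb}{\overline{\mathcal P}_M}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\pl}{\underline p}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf Minimax Density Estimation with a Given Number of Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a density on $[0,1]$ that has $M$ modes, vanishes at the endpoints, and has H\"older or Sobolev smoothness $\beta$. Dasgupta, Pati, Jermyn and Srivastava stated the squared Hellinger rate $n^{-2\beta/(2\beta+1)}\log n$ for estimating it. We determine the minimax rate up to constants. For fixed $M$ it is $n^{-2/3}$ when $\beta\le1$ and $n^{-(\beta+1)/(\beta+2)}$ when $\beta\ge1$, and we also find the exact dependence on $M$. This improves the stated rate for $\beta\le 1$. For $\beta>1$ we show that no estimator has the stated rate without a further assumption, and we find how the minimax rate depends on the order to which the density vanishes. Below a critical order the logarithm can be removed, and above it a power of $n$ is lost. A single penalized sieve maximum likelihood procedure attains all these rates adaptively, with exponential tail bounds, and returns a warped template with exactly $M$ modes.
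\end{abstract}

\tableofcontents

\section{Introduction}

The number of modes is often the best understood feature of an unknown density, and an estimate that respects it is easier to interpret than one that does not. When the density is also smooth, it is natural to ask what accuracy the two kinds of information give together. In Hellinger distance this question is delicate, because errors are weighted heavily where the density is small.

Each kind of information has been studied separately. For bounded monotone densities on an interval, the squared Hellinger rate is $n^{-2/3}$ \citep{birge87,vdg}. \citet{bb} obtain this rate up to logarithmic factors with robust estimators, and extend their analysis to piecewise monotone densities. These bounds make no use of higher smoothness. For smooth densities with no shape constraint, \citet{birge86} discovered that the usual rate $n^{-2\beta/(2\beta+1)}$ fails in Hellinger distance when the density may approach zero. Pointwise rates near zero were found by \citet{pr} and, in a related Gaussian model, by \citet{rs}. Among other shape-constrained methods, \citet{meyer} combines shape and smoothness through least squares splines, and \citet{cl} give fast Hellinger estimators for classes such as mixtures of log-concave densities.

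The work closest to ours is \citet{dpjs}, which represents an $M$-modal density as a warped template and maximizes the likelihood over a sieve of warping functions. Their main result, Theorem 2, states the squared Hellinger rate
\begin{equation}\label{eq:old}
n^{-2\beta/(2\beta+1)}\log n
\end{equation}
for every $M$-modal density of H\"older or Sobolev order $\beta$ that is positive on $(0,1)$ and zero at the endpoints. Their method was later published in \citet{dpjs21}; our comments refer to the 2018 text.

We replace \eqref{eq:old} by matching upper and lower bounds. First, under the same assumptions the minimax rate is $n^{-2/3}$ for $\beta\le1$ and $n^{-(\beta+1)/(\beta+2)}$ for $\beta\ge1$. Our bounds are sharp jointly in $n$ and $M$. Second, for $\beta>1$ we find the exact rate for every order of vanishing $\kappa\ge 1$. In the H\"older case it is \eqref{eq:old} without the logarithm if $\kappa<2\beta+1$, exactly \eqref{eq:old} if $\kappa=2\beta+1$, and polynomially slower if $\kappa>2\beta+1$. Third, for $\beta>1$ every sequence of estimators violates \eqref{eq:old} at some fixed density, so the earlier theorem needs a correction in that range. To our knowledge, the exponent $(\beta+1)/(\beta+2)$, the dependence on $M$ and the transition in $\kappa$ are new.

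\subsection{Summary of method}

The new exponent comes from counting the dyadic intervals on which a polynomial is not an adequate approximation. On an interval of length $h$, the square root of a density $p$ can be estimated to precision $\delta=(nh)^{-1/2}$. A polynomial approximates $p$ there within about $h^\beta$, and this error is significant only if $\sqrt p\lesssim h^\beta/\delta$. When it is significant, $\sqrt p$ must move by about $\delta$ across the interval. A monotone piece of $\sqrt p$ can make only about $h^\beta/\delta^2$ such moves below height $h^\beta/\delta$. The number of inadequate intervals of length $h$ is therefore at most of order
\[
\min\{h^{-1},\ Mnh^{\beta+1}\}.
\]
The sum over dyadic $h$ is of order $(Mn)^{1/(\beta+2)}$, and the risk is this number divided by $n$.

To turn the count into an estimator, we describe a piecewise polynomial upper envelope of $p$ by a code whose length is proportional to the count. We then trim the envelope to $M$ modes, and maximize the likelihood penalized by code length.

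Several tools are borrowed. The code length penalty and its analysis are due to \citet{bc}, and were applied to dyadic piecewise polynomials by \citet{wn}. The use of trees and multiscale codes to avoid logarithms follows \citet{bm}, \citet{cddd} and \citet{akakpo}. The trimming operation is the reconstruction operator of mathematical morphology \citep{vincent}. The lower bounds use the hypercube method of \citet{assouad}, with perturbations placed where the density is small, in the spirit of \citet{birge86}.

\subsection{Overview}

Section~\ref{sec:geom} introduces the shape class and the trimming operation. Section~\ref{sec:est} defines the estimator. Section~\ref{sec:results} states the convergence results, and Section~\ref{sec:ex} works out examples. Section~\ref{sec:ext} covers weaker shape assumptions, and Section~\ref{sec:disc} discusses limitations. The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

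\section{The Geometry of Densities with $M$ Modes}\label{sec:geom}

Let $\PM$ consist of the continuous densities on $[0,1]$ that are positive on $(0,1)$, vanish at $0$ and $1$, and are alternately strictly increasing and strictly decreasing between points $0=b_0<b_1<\dots<b_{2M}=1$. Let $\PMb\supset\PM$ consist of all continuous densities that are alternately nondecreasing and nonincreasing between points $0=b_0\le\dots\le b_{2M}=1$. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$.

We recall the representation of \citet{dpjs}. For $p\in\PM$ put $\lambda_j=p(b_{j+1})/p(b_1)$. Let the template $g_\lambda$ interpolate linearly the values $0,1,\lambda_1,\dots,\lambda_{2M-2},0$ at the points $j/(2M)$. Inverting $g_\lambda$ on each monotone piece gives an increasing homeomorphism $\gamma$ of $[0,1]$ with $p=g_\lambda\circ\gamma/\int g_\lambda\circ\gamma$. If $p$ is piecewise linear, so is $\gamma$. Thus a piecewise linear estimate in $\PM$ is a warped template.

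Divide $[0,1]$ into $G$ equal bins. Let $U$ be a step function with values $U_1,\dots,U_G>0$, and set $U_0=U_{G+1}=0$. Its set of \emph{peaks} is
\[
\mathcal S(U)=\{1\le i\le G:\ U_{i-1}<U_i\ge U_{i+1}\}.
\]
For a nonempty $S\subset\mathcal S(U)$, define the \emph{trimmed} step function $U^S\le U$ by
\[
U^S_i=\max_{b\in S}\ \min\{U_j:\ \min(i,b)\le j\le\max(i,b)\}.
\]

\begin{theorem}\label{thm:trim}
(i) If $p\in\PMb$ and $p\le U_i$ on the $i$th closed bin for every $i$, then $p\le U^S\le U$ for some $S\subset\mathcal S(U)$ with $1\le|S|\le M$.

(ii) If $1\le|S|\le M$, then $U^S/\int U^S$ has at most $M$ modal intervals, and is a Hellinger limit of piecewise linear members of $\PM$.
\end{theorem}

\begin{proof}
(i) Take a bin $i$ containing the mode $b_{2j-1}$. If $U_{i-1}\ge U_i$, move left for as long as $U$ does not decrease. Otherwise, move right for as long as $U$ strictly increases. The walk ends at a peak $b$, and $U\ge U_i$ along the way. Let $S$ collect these peaks for $j=1,\dots,M$.

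Let $x\in[b_{2j-2},b_{2j}]$. Since $p\ge p(x)$ between $x$ and $b_{2j-1}$, we have $U\ge p(x)$ on all bins from that of $x$ to $i$. The same holds from $i$ to $b$. Hence $U^S(x)\ge p(x)$.

(ii) Merge adjacent bins on which $U^S$ is equal into plateaus. Take a bin $i$ in a plateau that is higher than its neighbours, and a peak $b\in S$ attaining the maximum that defines $U_i^S$. Then $U^S\ge U_i^S$ from $i$ to $b$, so $b$ belongs to the same plateau. The number $m$ of such plateaus is therefore at most $|S|$.

Replace each jump, including those from zero at the endpoints, by a steep segment. Tilt each plateau in a rising or falling run slightly in the direction of the run. Replace each minimal plateau by a shallow V and each maximal plateau by a shallow tent, using $M-m+1$ tents on the first. After normalization this is a member of $\PM$. It can be made arbitrarily close to $U^S/\int U^S$ in $\mathbb L^1$, and $H^2$ is bounded by the $\mathbb L^1$ distance.
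\end{proof}

By part (i), the modes can be chosen among the peaks of the envelope. Their locations need not be coded separately, which would cost about $M\log n$.

\section{Estimation of the density}\label{sec:est}

Let $X_1,\dots,X_n$, $n\ge2$, be independent with density $p_0$.

\subsection{Finite Representation of Envelopes}

For an interval $I=[a,a+|I|]$ write
\[
\tau_I(x)=(x-a)/|I|,\qquad \delta_I=(n|I|)^{-1/2}.
\]
Fix a maximal degree $\bar r\ge 1$, and put $B_r=4(r+1)(2r^2)^r$. A parameter $\theta$ consists of the following.
\begin{itemize}
\item A degree $r\in\{1,\dots,\bar r\}$.
\item A tree of closed dyadic intervals of length at least $n^{-2}$. Each node is either a leaf or is split into its two halves. The root $[0,1]$ is always split.
\item For each node $J$ other than the root, integers $m_J\ge1$ and $z_{J,0},\dots,z_{J,r}$, with $2^{m_J}\le4B_rn^2$ and $|z_{J,k}|\le4^{m_J}$. These define polynomials, starting from $u_{[0,1]}\equiv2n$. If $J$ is a child of $I$, then
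\begin{equation}\label{eq:update}
u_J=u_I+2^{-m_J}\eta_I\sum_{k=0}^r z_{J,k}\,\tau_J^k ,
\end{equation}
where $\eta_I$ is the largest integer power of two not exceeding $\delta_I(\min_Iu_I)^{1/2}$. We require $1/n\le u_J\le5n$ on $J$.
\item A set $S\subset\mathcal S(U)$ with $1\le|S|\le M$. Here $U$ is a step function with $G$ bins, where $G$ is the least power of two with $G\ge10r^2n^2$. Each bin lies in a leaf $J$, and the value of $U$ on it is that of $u_J$ at its midpoint.
\end{itemize}
The set $\Theta_n$ of parameters is finite and nonempty. For $\theta\in\Theta_n$ define
\[
f_\theta=U^S\Big/\int_0^1U^S,\qquad \Delta(\theta)=5(r+1)\sum_{J\ne[0,1]}m_J .
\]
The factor $\eta_I$ makes the quantization finer where the density is lower, as the Hellinger distance requires.

\subsection{Penalized Likelihood and Implementation}

With a fixed rule for ties, let
\begin{equation}\label{eq:mle}
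\hat\theta=\argmax_{\theta\in\Theta_n}\Big\{\sum_{i=1}^n\log f_\theta(X_i)-2\Delta(\theta)\Big\}.
\end{equation}
For each $\theta$, use Theorem~\ref{thm:trim}(ii) to fix a piecewise linear $p_\theta\in\PM$ with $H^2(p_\theta,f_\theta)\le1/n$. The estimator is $\hat p=p_{\hat\theta}$. With $\bar r=n$, it depends only on the data and $M$.

\begin{prop}\label{prop:dp}
For fixed $\bar r$, a maximizer in \eqref{eq:mle} can be found with a number of arithmetic operations and logarithm evaluations that is polynomial in $n$.
\end{prop}

\begin{proof}
Fix $r$. Each $\tau_J$ has integer coefficients, and each step $2^{-m_J}\eta_I$ is a power of two that is at least $(8B_rn^3)^{-1}$. Also $u_J$ is bounded by $5n$ on an interval of length at least $n^{-2}$. Its coefficients thus range over a set of polynomial size. The same holds for the $U_i$, the $U_i^S$, and their partial sums. The minima in the definition of $\Theta_n$ are compared with rational numbers by Sturm's algorithm.

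We have $U_i^S=\max(F_i^+,F_i^-)$, where $F_0^+=F_{G+1}^-=0$, $F_i^\pm=U_i$ for $i\in S$, and $F_i^\pm=\min(U_i,F^\pm_{i\mp1})$ otherwise. Attach to bin $i$ the record $(U_i,1_{i\in S},F_i^+,F_i^-)$. These recursions and the condition $S\subset\mathcal S(U)$ constrain only neighbouring records.

For a dyadic $I$, tabulate the largest value of $\sum_{X_j\in I}\log U^S(X_j)$ minus the penalty of the descendants of $I$. The table is indexed by $u_I$, the first and last records in $I$, the number of selected peaks in $I$, and $\int_IU^S$, so it has polynomial size. When $I$ is a leaf, one pass through its bins fills the table. When $I$ is split, it is filled by combining the tables of the two halves. At the root, subtract $n\log\int U^S$ and maximize.
\end{proof}

\section{Minimax Convergence Results}\label{sec:results}

We treat H\"older spaces ($q=\infty$) and Sobolev spaces ($q=2$) together. Write $\beta=d+s$, with $d\ge0$ an integer and $0<s\le1$. On $[0,1]$ let
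\[
\norm f_{\beta,q}=\sum_{j\le d}\|f^{(j)}\|_q+[f^{(d)}]_{s,q},
\]
where
\[
[g]_{s,\infty}=\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^s},\qquad
[g]_{s,2}^2=\iint\frac{|g(x)-g(y)|^2}{|x-y|^{1+2s}}\,dx\,dy\ \ (s<1),\qquad [g]_{1,2}=\|g'\|_2 .
\]
\begin{itemize}
\item Assumption 1 (shape): $p_0\in\PM$.
\item Assumption 2 (smoothness): $\norm{p_0}_{\beta,q}\le L$, where $q\in\{2,\infty\}$ and $\beta>1/q$.
\item Assumption 3 (order of vanishing): $|\{x:p_0(x)<t\}|\le At^{1/\kappa}$ for all $t>0$, where $\kappa\ge1$.
\end{itemize}
The first two are the assumptions of \citet{dpjs}; Sobolev orders $\beta\le1/2$ are covered by Remark~\ref{rem:rough}. Assumption 3 is a margin condition of the kind used by \citet{pr}. It holds if $p_0(x)\ge c\min(x,1-x)^\kappa$, and it is needed only in Theorem~\ref{thm:tail}.

Throughout, $\bar r$ is either a fixed integer at least $\beta$, or equal to $n$. Infima are over all density estimators $\tilde p$, with or without a shape constraint. Put $\bar M=\min\{M,n^{1/(\beta+1)}\}$ and
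\begin{equation}\label{eq:K}
K(n,M)=\min\big\{(n\bar M^{2-\beta})^{1/3},\ (n\bar M)^{1/(\beta+2)}\big\}.
\end{equation}
The minimum is the first term when $\beta\le1$ and the second when $\beta\ge1$.

\begin{theorem}\label{thm:main}
There is $C=C(\beta,q,L)$ such that, for all $n\ge2$, $M\ge1$, $z>0$, and all $p_0$ satisfying Assumptions 1 and 2,
\begin{equation}\label{eq:upper}
P\Big(H^2(\hat p,p_0)>\frac{C\,K(n,M)+6z}{n}\Big)\le2e^{-z}.
\end{equation}
Conversely, there are $c,L_0>0$, depending only on $(\beta,q)$, such that for all $L\ge L_0$, $n\ge2$ and $M\ge1$,
\[
\inf_{\tilde p}\ \sup_{p_0}\ P\Big(H^2(\tilde p,p_0)\ge\frac{c\,K(n,M)}n\Big)\ge\frac14 ,
\]
where the supremum is over the same class. The minimax risk for $H^2$ is thus of exact order $K(n,M)/n$.
\end{theorem}

For fixed $M$, the rate is $n^{-2/3}$ if $\beta\le1$ and $n^{-(\beta+1)/(\beta+2)}$ if $\beta\ge1$. Once $M\ge n^{1/(\beta+1)}$ the shape constraint no longer helps. We then recover the rate $n^{-\beta/(\beta+1)}$ of the unconstrained problem studied by \citet{birge86}.

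\begin{rem}\label{rem:rough}
Under Assumption 1 alone, and for $n\ge\norm{p_0}_\infty$, \eqref{eq:upper} holds with a universal $C$ and with $(M^2\norm{p_0}_\infty n)^{1/3}$ in place of $K(n,M)$.
\end{rem}

For $\beta>1$ the order of vanishing matters. Its critical value is
\[
\kappa_*=2\beta+1-2/q,
\]
which is $2\beta+1$ for H\"older spaces and $2\beta$ for Sobolev spaces. Define
\[
K_\kappa(n)=\begin{cases}
n^{1/(2\beta+1)},&\kappa<\kappa_*,\\
n^{1/(2\beta+1)}(\log n)^{\kappa_*/(2\beta+1)},&\kappa=\kappa_*,\\
n^{1/\sigma},&\kappa>\kappa_*,
\end{cases}
\qquad
\sigma=2\beta+1-\frac{2(\beta-1)(\kappa-\kappa_*)}{2\kappa+1-\kappa_*}.
\]
As $\kappa$ increases from $\kappa_*$ to infinity, $\sigma$ decreases from $2\beta+1$ to $\beta+2$.

\begin{theorem}\label{thm:tail}
Let $\beta>1$. There is $C=C(\beta,q,L,M,\kappa,A)$ such that, for all $n\ge2$, $z>0$, and all $p_0$ satisfying Assumptions 1--3,
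\[
P\Big(H^2(\hat p,p_0)>\frac{C\,K_\kappa(n)+6z}{n}\Big)\le2e^{-z}.
\]
Conversely, there are $c,L_0,A_0,n_0>0$, depending only on $(\beta,q,M,\kappa)$, such that over the same class, for $L\ge L_0$, $A\ge A_0$ and $n\ge n_0$,
\[
\inf_{\tilde p}\ \sup_{p_0}\ P\Big(H^2(\tilde p,p_0)\ge\frac{c\,K_\kappa(n)}n\Big)\ge\frac14 .
\]
\end{theorem}

A minimax lower bound lets the unfavourable density change with $n$. The next theorem shows that a single density suffices.

\begin{theorem}\label{thm:fixed}
Let $\beta>1$, $M\ge1$ and $\alpha>(\beta+1)/(\beta+2)$. For every sequence of estimators $\tilde p_n$ there is $p_0\in\PM$, with both $\norm{p_0}_{\beta,\infty}$ and $\norm{p_0}_{\beta,2}$ finite, such that
\[
\limsup_{n\to\infty}P\big(H^2(\tilde p_n,p_0)\ge n^{-\alpha}\big)\ge\tfrac14 .
\]
\end{theorem}

For $\beta>1$ one may take $\alpha<2\beta/(2\beta+1)$. Hence Theorem 2 of \citet{dpjs} cannot hold as stated in this range, even with constants depending on $p_0$. One gap in its proof is the approximation step. The members of their sieve are bounded below by a negative power of $\log n$, so they cannot approximate a vanishing density uniformly at the polynomial rate asserted in their Corollary 1.

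All our upper bounds follow from one inequality, Lemma~\ref{lem:oracle} in Appendix~\ref{app:upper}. It bounds the loss by a count of dyadic intervals, which Lemma~\ref{lem:count} controls through the shape constraint.

\section{Illustrative examples}\label{sec:ex}

Table~\ref{tab} specializes the results to H\"older classes with fixed $M$. The last four rows concern the same smoothness and differ only in how flat the density may be near its zeros.

\begin{table}[ht]
\centering
\caption{\it Squared Hellinger rates over H\"older classes with $M$ modes.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
$\beta$&Order of vanishing&Rate \eqref{eq:old}&Minimax rate\\
\midrule
$1/2$&unrestricted&$n^{-1/2}\log n$&$n^{-2/3}$\\
$1$&unrestricted&$n^{-2/3}\log n$&$n^{-2/3}$\\
$2$&$1\le\kappa<5$&$n^{-4/5}\log n$&$n^{-4/5}$\\
$2$&$\kappa=5$&$n^{-4/5}\log n$&$n^{-4/5}\log n$\\
$2$&$\kappa>5$&unattainable&$n^{-(3\kappa-3)/(4\kappa-5)}$\\
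$2$&unrestricted&unattainable&$n^{-3/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Extension to weaker shape assumptions}\label{sec:ext}

Appendix~\ref{app:upper} uses only $p_0\in\PMb$. The upper bounds therefore also hold with modes at the endpoints, nonzero boundary values, flat stretches, and zeros inside the interval. In particular, $M$ need only be an upper bound on the number of modes. Since $\PM\subset\PMb$, the lower bounds carry over, and the minimax rates on the larger class are the same.

\section{Discussion}\label{sec:disc}

A bound on the number of modes limits how often a density can oscillate near zero. For this reason it improves the Hellinger minimax exponent at every smoothness level. For $\beta>1$ it does not restore the classical exponent, which also requires that the density not vanish too flatly.

The positive results concern the estimator of Section~\ref{sec:est}. We prove no upper bound for the Fourier sieve of warping functions in \citet{dpjs}. The algorithm of Proposition~\ref{prop:dp} has a large polynomial degree and has not been tested numerically. Finally, we have not determined the sharp dependence on $L$ and $A$, and the Hellinger bounds say nothing directly about the locations of the estimated modes.

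\appendix

\section{Proofs of the upper bounds}\label{app:upper}

Write $p=p_0\in\PMb$ and fix a degree $r\le\bar r$. For a closed dyadic interval $I$, let $\pl_I=\min_Ip$. Let $E_I=E_I(p)$ be the uniform distance on $I$ from $p$ to the polynomials of degree at most $r$. Approximation by constants gives $2E_I\le\max_Ip-\pl_I$.

For real $\nu>0$ define
\[
w_I(\nu)=\delta\,(\pl_I+\delta^2)^{1/2},\qquad\text{where }\delta=(\nu|I|)^{-1/2}.
\]
Note that $\delta^2\le w_I(\nu)\le\pl_I+\delta^2$. Call $I$ \emph{$\nu$-active} if $E_I>w_I(\nu)$. Let $N(\nu)$ be the number of $\nu$-active dyadic intervals, and put
\[
D_n=\log n+\sum_{k\ge0}N(2^{-k}n).
\]
We abbreviate $w_I=w_I(n)$. The letters $C$ and $C_r$ denote constants that may change between occurrences, with $C_r$ depending only on $r$.

\begin{lem}\label{lem:env}
If $\norm p_\infty\le n$, there is $\theta\in\Theta_n$ whose trimmed envelope $F=U^S$ satisfies
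\[
F\ge p,\qquad \Delta(\theta)+n\int\frac{(F-p)^2}F\le C_rD_n .
\]
\end{lem}

\begin{proof}
\emph{The tree.} Split the root, and split any other node exactly when it is $n$-active. An active $I$ has $\delta_I^2\le w_I<E_I\le n/2$, so $|I|>2n^{-2}$ and the tree is admissible. At the root $\pl_I\le1$, so $1/n\le w_I\le1$. Hence $w_I\le n/2$ at every split node.

Set $R_I=2n^2$ at the root and $R_I=8E_I/w_I$ at the other split nodes. The latter have $w_I\ge2/n$, so $8\le R_I\le2n^2$ in all cases.

\emph{The polynomials.} We arrange inductively that every node $J$ other than the root satisfies
\begin{equation}\label{eq:ind}
p+2\delta_J^2\le u_J\le p+2E_J+6w_J\quad\text{on }J.
\end{equation}
Let $I$ be a split node for which $u_I$ has been chosen. By \eqref{eq:ind}, or directly at the root, $\delta_I^2\le u_I-p\le R_Iw_I$ on $I$. Thus
\[
\pl_I+\delta_I^2\le\min_Iu_I\le(1+R_I)(\pl_I+\delta_I^2),
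\qquad\text{and so}\qquad w_I/2<\eta_I\le R_Iw_I .
\]
Let $J$ be a child of $I$. Then $w_J\ge w_I$, and the polynomial $u_I-R_Iw_I/2$ shows that $2E_J\le R_Iw_I$. Let $P_J$ be a best approximation to $p$ on $J$, and put $v=P_J+E_J+5w_I$. On $J$,
\[
5w_I\le v-p\le2E_J+5w_I,\qquad |v-u_I|\le2R_Iw_I .
\]
Markov's inequality $\|P'\|_\infty\le2r^2\|P\|_\infty$, for polynomials of degree at most $r$ on $[0,1]$, bounds the coefficients of $v-u_I$ in the basis $(\tau_J^k)$ by $2(2r^2)^rR_Iw_I$.

Let $m_J$ be the least integer with $2^{m_J}\ge B_rR_I$, so that $2^{m_J}\le4B_rn^2$. Round the coefficients towards zero to multiples of $2^{-m_J}\eta_I$. This defines $u_J$ as in \eqref{eq:update}, with
\[
|z_{J,k}|\le4(2r^2)^rR_I2^{m_J}\le4^{m_J},\qquad |u_J-v|\le(r+1)2^{-m_J}\eta_I\le w_I\ \text{ on }J.
\]
Therefore $p+4w_I\le u_J\le p+2E_J+6w_I$ on $J$. Since $4w_I\ge4\delta_I^2=2\delta_J^2$, this proves \eqref{eq:ind}. It also gives $1/n\le u_J\le n+n+3n$.

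\emph{The approximation error.} On a leaf $J$, Markov's inequality gives
\[
|U-u_J|\le\frac{10r^2n}{|J|G}\le\delta_J^2 .
\]
As $E_J\le w_J$, it follows that $p+\delta_J^2\le U\le p+9w_J$ on each closed bin in $J$. Hence
\[
\int_J\frac{(U-p)^2}U\le\frac{81\,|J|\,w_J^2}{\pl_J+\delta_J^2}=\frac{81}n .
\]
Choose $S$ by Theorem~\ref{thm:trim}(i), so that $p\le F\le U$. The function $y\mapsto(y-p)^2/y$ increases for $y>p$. Thus $n\int(F-p)^2/F$ is at most $81$ times the number of leaves, and so at most $81\sum_Jm_J$.

\emph{The code length.} The children of the root contribute at most $C_r\log n$ to $\sum_Jm_J$. The children of another split node $I$ contribute at most
\[
2\log_2(16B_rE_I/w_I)\le C_r\,\#\{k\ge0:E_I>2^kw_I\}.
\]
Since $w_I(2^{-k}n)\le2^kw_I$, the inequality $E_I>2^kw_I$ implies that $I$ is $2^{-k}n$-active. Summing over $I$ gives $\sum_Jm_J\le C_rD_n$.
\end{proof}

\begin{lem}\label{lem:oracle}
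If $\norm p_\infty\le n$, then $P\big(nH^2(\hat p,p)>C_rD_n+6z\big)\le2e^{-z}$ for all $z>0$.
\end{lem}

\begin{proof}
We first check that $\sum_\theta e^{-\Delta(\theta)}\le1$. Consider parameters of degree $r'$ whose tree has $k\ge1$ split nodes. There are at most $2^{2k}$ such trees. Each has $2k$ nodes besides the root, and at most $2k$ leaves.

Within a leaf, $U_{i+1}-U_i$ is a polynomial in $i$ of degree at most $r'-1$. A peak $i$ other than the first or last bin of the leaf forces this polynomial to be nonzero and to have a root in $(i-1,i]$. So a leaf has at most $r'+1$ peaks, and there are at most $2^{2k(r'+1)}$ choices of $S$.

Given $m_J=m$, there are at most $9^{m(r'+1)}$ choices of $z_J$. Since $36e^{-5}<1/4$, these parameters contribute at most
\[
\Big(2^{r'+2}\sum_{m\ge1}(9e^{-5})^{m(r'+1)}\Big)^{2k}\le\Big(\sum_{m\ge1}4^{-m(r'+1)}\Big)^{2k}=(4^{r'+1}-1)^{-2k}.
\]
The sum over $r',k\ge1$ is less than one.

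We now argue as in \citet{bc}. Let $\mathcal L_\theta=\sum_i\log(p/f_\theta)(X_i)$. Then $Ee^{-\mathcal L_\theta/2}\le e^{-nH^2(f_\theta,p)/2}$. By a union bound, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:unif}
nH^2(f_\theta,p)\le\mathcal L_\theta+2\Delta(\theta)+2z\qquad\text{for all }\theta\in\Theta_n .
\end{equation}
Take $\theta^*$ and $F$ from Lemma~\ref{lem:env}. With $Z=\int F$ and $\xi=\int(F-p)^2/F$,
\[
\int p^2/f_{\theta^*}=Z(2+\xi-Z)\le(1+\xi/2)^2\le e^{\xi}.
\]
So $Ee^{\mathcal L_{\theta^*}}\le e^{n\xi}$, and $\mathcal L_{\theta^*}\le n\xi+z$ with probability at least $1-e^{-z}$. Since $\hat\theta$ minimizes the right side of \eqref{eq:unif}, on both events
\[
nH^2(f_{\hat\theta},p)\le n\xi+2\Delta(\theta^*)+3z .
\]
Finally, $H^2(\hat p,p)\le2H^2(f_{\hat\theta},p)+2/n$.
\end{proof}

It remains to bound $N(\nu)$. Let $V$ be the total variation of $\sqrt p$.

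\begin{lem}\label{lem:count}
Fix $\nu,e>0$ and a dyadic length $h$. At most $2V(\nu h)^{1/2}$ intervals of length $h$ are $\nu$-active. The number of these with $E_I\le e$ is zero if $\nu he\le1$, and is always at most
\[
\min\Big\{8M\nu he,\ \ 4M+h^{-1}\big|\{p<\nu he^2\}\big|\Big\}.
\]
\end{lem}

\begin{proof}
Put $\delta=(\nu h)^{-1/2}$. If $I$ is active, then
\[
\max_Ip\ge\pl_I+2E_I>\pl_I+2w_I(\nu)\ge\big(\pl_I^{1/2}+\delta/2\big)^2 .
\]
So $\sqrt p$ varies by at least $\delta/2$ on $I$, which proves the first claim.

If also $E_I\le e$, then
\begin{equation}\label{eq:low}
\pl_I+\delta^2<e^2/\delta^2=\nu he^2 .
\end{equation}
This requires $\delta^2<e$, that is, $\nu he>1$. It also gives $\pl_I^{1/2}+\delta/2<2e/\delta$. Thus the truncated function $\min(\sqrt p,2e/\delta)$ still varies by at least $\delta/2$ on $I$. Its total variation is at most $2M\cdot2e/\delta$, so there are at most $8Me/\delta^2$ such intervals.

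Finally, by \eqref{eq:low}, $I$ meets the set $W=\{p<\nu he^2\}$. At most $|W|/h$ intervals lie inside $W$. Each of the others contains a boundary point of $W$ relative to $[0,1]$. Each monotone piece of $p$ accounts for at most one boundary point, and each point lies in at most two intervals.
\end{proof}

The next lemma collects standard consequences of smoothness.

\begin{lem}\label{lem:smooth}
Under Assumption 2, with $r=\lceil\beta\rceil$, there is $L'=C(\beta,q)L$ such that
\[
\norm p_\infty\le L',\qquad \big\|\big(|I|^{1/q-\beta}E_I\big)_{I\text{ dyadic}}\big\|_{\ell^q}\le L'.
\]
If $\beta\le1$, then also $V^2\le L'M^{2-\beta}$.
\end{lem}

\begin{proof}
For $q=\infty$, the first two claims follow from the definition and Taylor's formula. For $q=2$, the first is the Sobolev embedding. For the second, extend $p$ to $\mathbb R$ with comparable Sobolev norm. Write $p=\sum_{l\ge0}g_l$, where $g_0$ has frequencies of modulus at most $1$, and $g_l$ has frequencies of modulus in $(2^{l-1},2^l]$ for $l\ge1$. Then $\sum_l4^{l\beta}\norm{g_l}_2^2\le CL^2$ and $\|g_l^{(j)}\|_2\le2^{lj}\norm{g_l}_2$.

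For $|I|=h$ and smooth $g$ we have the two bounds
\[
E_I(g)^2\le h^{2r+1}\int_I|g^{(r+1)}|^2,\qquad E_I(g)^2\le\max_Ig^2\le h^{-1}\int_Ig^2+2\int_I|gg'| .
\]
Apply the first to $g_l$ when $h2^l\le1$, and the second otherwise. This yields
\[
\Big(\sum_{|I|=h}h^{1-2\beta}E_I^2\Big)^{1/2}\le2\sum_l\min\big\{(h2^l)^{r+1-\beta},(h2^l)^{1/2-\beta}\big\}\,2^{l\beta}\norm{g_l}_2 .
\]
Since $1/2<\beta<r+1$, Young's convolution inequality proves the second claim.

Now let $\beta\le1$. Let $l_i$ and $o_i$ be the length and the oscillation of the $i$th nondegenerate monotone piece of $p$. The numbers $x_i=o_il_i^{1/q-\beta}$ satisfy $\norm x_{\ell^q}\le CL$. For $q=\infty$ this is immediate. For $q=2$, the Sobolev embedding on the unit interval, applied after subtracting the mean, bounds the oscillation of $g$ by $C[g]_{\beta,2}$ \citep[Theorem 8.2, for $\beta<1$]{dpv}. Rescale this to each piece and sum the squares.

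H\"older's inequality now gives
\[
\sum_io_i\le\norm x_{\ell^q}\Big(\sum_il_i\Big)^{\beta-1/q}(2M)^{1-\beta}\le CLM^{1-\beta}.
\]
The last claim follows from $V^2\le(\sum_i\sqrt{o_i})^2\le2M\sum_io_i$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main} and of Remark~\ref{rem:rough}]
For any $K>0$, at most $2K$ dyadic intervals have length greater than $1/K$. Write the other lengths as $h=y/K$, where $y\le1$ runs through a geometric sequence of ratio $1/2$.

For $K=(V^2\nu)^{1/3}$, the first bound of Lemma~\ref{lem:count} equals $2Ky^{1/2}$. Summing over $y$ gives
\begin{equation}\label{eq:N1}
N(\nu)\le C(V^2\nu)^{1/3}.
\end{equation}
Since $V\le2M\norm p_\infty^{1/2}$, Lemma~\ref{lem:oracle} with $r=1$ proves Remark~\ref{rem:rough}.

Now take $r=\lceil\beta\rceil$. We may assume $n\ge\max(L',r)$, since smaller $n$ are covered by enlarging $C$ and using $H^2\le2$. By Lemma~\ref{lem:smooth}, for any $K>0$, all but at most $K$ dyadic intervals satisfy
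\[
E_I\le e_h:=L'K^{-1/q}h^{\beta-1/q},\qquad h=|I|.
\]
With $\kappa_*=2\beta+1-2/q$ we have
\begin{equation}\label{eq:scale}
\nu he_h=L'\nu K^{-\beta-1}y^{(\kappa_*+1)/2},\qquad \nu he_h^2=L'^2\nu K^{-2\beta-1}y^{\kappa_*}.
\end{equation}
Let $N_y$ count the $\nu$-active intervals of length $h=y/K$ with $E_I\le e_h$. Then
\begin{equation}\label{eq:split}
N(\nu)\le3K+\sum_{y\le1}N_y .
\end{equation}
For $K=(M\nu)^{1/(\beta+2)}$, Lemma~\ref{lem:count} gives $N_y\le8L'Ky^{(\kappa_*+1)/2}$. For $K=(L'\nu)^{1/(\beta+1)}$ it gives $N_y=0$. Hence, for all $\nu>0$,
\begin{equation}\label{eq:N2}
N(\nu)\le C\min\big\{(M\nu)^{1/(\beta+2)},\ \nu^{1/(\beta+1)}\big\}.
\end{equation}
For $\beta\le1$, \eqref{eq:N1} and Lemma~\ref{lem:smooth} also give $N(\nu)\le C(M^{2-\beta}\nu)^{1/3}$.

Each of these bounds sums geometrically over $\nu=2^{-k}n$. Moreover $K(n,M)\ge n^{1/\max(3,\beta+2)}$, which absorbs $\log n$. Thus $D_n\le CK(n,M)$, and Lemma~\ref{lem:oracle} completes the proof.
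\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tail}]
Again assume $n\ge\max(L',r)$. By \eqref{eq:N2}, the terms of $D_n$ with $2^{-k}n<3$ have a bounded sum. It therefore suffices to prove $N(\nu)\le CK_\kappa(\nu)$ for $\nu\ge3$.

Use \eqref{eq:split} with $K=K_\kappa(\nu)$. An active interval has length greater than $1/(\nu L')$, so only $O(\log\nu)$ values of $y$ contribute. By Lemma~\ref{lem:count}, \eqref{eq:scale} and Assumption 3,
\[
N_y\le4M+CK\min\Big\{(\nu K^{-2\beta-1})^{1/\kappa}\,y^{\kappa_*/\kappa-1},\ \ \nu K^{-\beta-2}\,y^{(\kappa_*+1)/2}\Big\}.
\]
The terms $4M$ sum to $O(\log\nu)=O(K)$. We show that the minima have a bounded sum.

If $\kappa<\kappa_*$, the first entry is $y^{\kappa_*/\kappa-1}$, a positive power of $y$. If $\kappa=\kappa_*$, the first entry is $1/\log\nu$, and there are $O(\log\nu)$ terms.

If $\kappa>\kappa_*$, put $\ell=\ell(\nu)=K^{-2(\beta-1)/(2\kappa+1-\kappa_*)}$. The definition of $\sigma$ gives
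\begin{equation}\label{eq:ell}
K^{2\beta+1}=\nu\ell^{\kappa_*-\kappa},\qquad K^3=\nu\ell^{\kappa+1},
\end{equation}
and hence $K^{\beta+2}=\nu\ell^{(\kappa_*+1)/2}$. The minimum becomes
\[
\min\big\{(\ell/y)^{1-\kappa_*/\kappa},\ (y/\ell)^{(\kappa_*+1)/2}\big\},
\]
which decays geometrically on both sides of $y=\ell$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

Fix a nonzero $\psi\in C^\infty(\mathbb R)$ with compact support in $(0,1)$, such that $\int\psi=0$, $|\psi|\le1$ and $|\psi'|\le1$. Given a density $f$, intervals $J_1,\dots,J_k\subset[0,1]$ with disjoint interiors and lengths $h_i$, and amplitudes $a_i>0$, put
\[
p_\omega=f+\sum_{i=1}^k\omega_ia_i\,\psi\circ\tau_{J_i},\qquad\omega\in\{0,1\}^k .
\]

\begin{lem}\label{lem:cube}
(i) $\norm{p_\omega-f}_{\beta,q}\le C(\beta,q)\,\|(a_ih_i^{1/q-\beta})_i\|_{\ell^q}$.

(ii) Suppose that $0<t_i\le f\le\Lambda t_i$ on $J_i$, and that $a_i=\varepsilon\,(t_i/(nh_i))^{1/2}\le t_i/2$ with $0<\varepsilon\le1/4$. Then each $p_\omega$ is a density, and every estimator satisfies
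\[
2^{-k}\sum_\omega P_\omega\Big(H^2(\tilde p,p_\omega)\ge\frac{\varepsilon^2\norm\psi_2^2}{160\Lambda}\cdot\frac kn\Big)\ge\frac14 .
\]
\end{lem}

\begin{proof}
(i) For a single bump this follows by scaling. For the sum, the supports are disjoint, and at most two bumps contribute to a difference between two given points. So the squared Sobolev seminorm of the sum is at most twice the sum of the squared seminorms. Its H\"older seminorm is at most twice the largest one.

(ii) Let $v_i$ be the squared Hellinger distance between two densities that differ only in $\omega_i$. On $J_i$, the square of the sum of their square roots lies in $[t_i,5\Lambda t_i]$. Therefore
\[
\frac{\varepsilon^2\norm\psi_2^2}{5\Lambda n}\le v_i\le\frac{\varepsilon^2}n .
\]
The corresponding laws of the sample are within total variation distance $(nv_i)^{1/2}\le1/4$.

Let $\tilde\omega_i$ select the alternative whose square root is closer to $\sqrt{\tilde p}$ in $\mathbb L^2(J_i)$. For uniformly distributed $\omega$, it is wrong with probability at least $3/8$. So with probability at least $3/8-1/8$, at least $k/8$ coordinates are wrong. Each wrong coordinate contributes at least $v_i/4$ to $H^2(\tilde p,p_\omega)$.
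\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
All constants here depend only on $(\beta,q)$. Put $m=\lfloor\bar M\rfloor$, $K=K(n,m)$ and $t=K^3/(nm^2)$. Then $K\asymp K(n,M)$. From \eqref{eq:K} and $m^{\beta+1}\le n$,
\[
m\le K,\qquad t\le m^{-\beta},\qquad K^{\beta+2}\le nm .
\]

\emph{The base density.} Fix $\chi\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. Define $f$ by joining the following values with affinely rescaled copies of $\chi$:
\begin{itemize}
\item $0,\ t/2,\ t/4,\ t/2,\dots,\ t/4,\ t/2$ at $2m$ equally spaced points from $0$ to $1/2$;
\item $Z,\ Z+\zeta,\dots,\ Z,\ Z+\zeta$ at $2(M-m)+2$ equally spaced points from $5/8$ to $3/4$, where $\zeta=M^{-\lceil\beta\rceil}/4$;
\item $0$ at the point $1$.
\end{itemize}
The integral is less than one for $Z=t/2$ and greater than one for $Z=8$. Choose $Z\in(t/2,8)$ to make it one. Then $f$ has $m-1$ modes in $(0,1/2)$ and $M-m+1$ further modes, so $f\in\PM$.

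The smooth function $f_1(x)=f(\min(x,1/2))$ satisfies $\|f_1^{(j)}\|_\infty\le Ctm^j\le Cm^{j-\beta}$ for $j\le\lceil\beta\rceil$. With $\beta=d+s$, this gives
\[
|f_1^{(d)}(x)-f_1^{(d)}(y)|\le Cm^{-s}\min(1,m|x-y|),
\]
and hence $\norm{f_1}_{\beta,q}\le C$. The derivatives of $f-f_1$ up to order $\lceil\beta\rceil$ are bounded by $C$. Thus $\norm f_{\beta,q}\le C$, uniformly in $n$ and $M$.

\emph{The perturbations.} On the middle third of each of the $m$ rising pieces in $[0,1/2]$, we have $f\asymp t$ and $f'\asymp tm$. Cut each such third into $\lfloor K/m\rfloor$ equal intervals. This gives $k\asymp K$ intervals of a common length $h\asymp1/K$. In Lemma~\ref{lem:cube}, take every $t_i$ equal to the minimum of $f$ on their union. The common amplitude $a$ then satisfies
\[
a\asymp\frac{\varepsilon K^2}{nm}=\frac{\varepsilon tm}K\le\varepsilon t,\qquad
\frac ah\asymp\varepsilon tm,\qquad
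k^{1/q}ah^{1/q-\beta}\le ah^{-\beta}\asymp\frac{\varepsilon K^{\beta+2}}{nm}\le\varepsilon .
\]
For a small enough constant $\varepsilon$, the first two relations give $a\le t_i/2$ and $p_\omega'>0$ on the perturbed intervals. So $p_\omega\in\PM$. The third gives $\norm{p_\omega}_{\beta,q}\le L_0$. Lemma~\ref{lem:cube}(ii) finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:tail}]
Set $\mu=1$ if $\kappa<\kappa_*$, and $\mu=\kappa$ otherwise. Fix $f\in\PM$ that is infinitely differentiable on $(0,1]$, equals $x^\mu$ on $[0,1/4]$, and equals $1-x$ near $1$. Either $\mu=1$ or $\mu\ge2\beta>\lceil\beta\rceil$, so $\norm f_{\beta,q}<\infty$. Also $f(x)\ge c\min(x,1-x)^\kappa$. Every density that is at least $f/2$ therefore satisfies Assumption 3 with a fixed constant $A_0$.

A \emph{block} $(\ell,k)$, with $\ell\le1/8$, is the division of $[\ell,2\ell]$ into $k$ intervals of length $h=\ell/k$. On it we use Lemma~\ref{lem:cube} with $t_i=\ell^\mu$, $\Lambda=2^\mu$ and $a=\varepsilon(\ell^\mu/(nh))^{1/2}$. Suppose that
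\begin{equation}\label{eq:slope}
k^3\le n\ell^{\mu+1}.
\end{equation}
Then $a/h\le\varepsilon\ell^{\mu-1}\le\varepsilon f'$ on the block, and $a\le\varepsilon\ell^\mu$. For $\varepsilon\le1/4$, the perturbed densities thus remain in $\PM$ and are at least $f/2$. The contribution of the block to the $\ell^q$ norm in Lemma~\ref{lem:cube}(i) is
\begin{equation}\label{eq:block}
k^{1/q}ah^{1/q-\beta}=\ell^{1/q}ah^{-\beta}=\varepsilon\big(\ell^{\mu-\kappa_*}k^{2\beta+1}/n\big)^{1/2}.
\end{equation}
Take $\varepsilon=1/4$ and $n$ large.

If $\kappa<\kappa_*$, use one block with $\ell=1/8$ and $k=\lfloor n^{1/(2\beta+1)}\rfloor$. Then \eqref{eq:slope} holds because $\beta>1$, and \eqref{eq:block} is bounded.

If $\kappa=\kappa_*$, use $Q=\lfloor c_0\log n\rfloor$ blocks, with $\ell=2^{-3},\dots,2^{-Q-2}$ and $k=\lfloor(nQ^{-2/q})^{1/(2\beta+1)}\rfloor$. Since $3/(2\beta+1)<1$, \eqref{eq:slope} holds for all blocks when $c_0>0$ is small enough. Each block contributes at most $Q^{-1/q}$ in \eqref{eq:block}, so the whole $\ell^q$ norm is at most one. The total number of intervals is $Qk\asymp n^{1/(2\beta+1)}Q^{\kappa_*/(2\beta+1)}$.

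If $\kappa>\kappa_*$, use one block with $\ell=\ell(n)\to0$ from \eqref{eq:ell} and $k=\lfloor K_\kappa(n)\rfloor$. The two identities in \eqref{eq:ell} show that \eqref{eq:block} is at most $\varepsilon$ and that \eqref{eq:slope} holds.

In each case all $p_\omega$ satisfy Assumptions 1--3 with fixed $L_0$ and $A_0$, and the number of intervals is of order $K_\kappa(n)$. Apply Lemma~\ref{lem:cube}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We superpose infinitely many blocks and apply Fatou's lemma, a standard route to lower bounds at a fixed distribution \citep[see][]{al}.

Use the preceding construction with $q=\infty$, and with $\kappa>2\beta+1$ so large that $1-1/\sigma<\alpha$. Let $\varepsilon_j=2^{-j-1}$ for $j\ge1$. For a sample size $n_j$, take the block with $\ell_j=\ell(n_j)$, $k_j=\lfloor n_j^{1/\sigma}\rfloor$ and $\varepsilon=\varepsilon_j$. Let $n_j$ increase so fast that the blocks are disjoint subsets of $(0,1/4]$ and
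\[
\frac{\varepsilon_j^2\norm\psi_2^2}{160\cdot2^\kappa}\cdot\frac{k_j}{n_j}\ge n_j^{-\alpha}.
\]

Perturb $f$ on all blocks at once, with independent uniform coordinates $\omega_i\in\{0,1\}$. By \eqref{eq:block}, $ah^{-\beta}\le\varepsilon_j$ on block $j$. By Lemma~\ref{lem:cube}(i), its perturbation has norm at most $C\varepsilon_j$ for both $q=\infty$ and $q=2$. The series therefore converges in both norms. Every $p_\omega$ is a density, is at least $f/2$, has positive derivative on $(0,1/4]$, and equals $f$ elsewhere. So $p_\omega\in\PM$.

Let $\pi_j(\omega)=P_\omega\big(H^2(\tilde p_{n_j},p_\omega)\ge n_j^{-\alpha}\big)$. Condition on the coordinates outside block $j$ and absorb their bumps into the base density. Lemma~\ref{lem:cube}(ii) then gives $E\pi_j(\omega)\ge1/4$. Since $\pi_j\le1$, Fatou's lemma yields $E\limsup_j\pi_j(\omega)\ge1/4$. Hence $\limsup_j\pi_j(\omega)\ge1/4$ for some $\omega$, and we take $p_0=p_\omega$.
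\end{proof}

\end{document}
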